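# A Short Proof of Convergence for General Boosting with a Regression Weak Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem that Zheng, Zha, Zhang, Chapelle, Chen and Sun stated for boosting with an approximate least-squares weak learner. The setting is theirs: a convex risk with a global quadratic upper bound, fixed positive weights, a scale-invariant base class and arbitrary nonnegative step sizes. The proof consists of one quadratic inequality and one telescoping sum. The printed formula for the regression targets has a sign error and a scale mismatch, and the bound is false if that formula is read literally. When the targets are the negative gradient in the theorem's own norm and there are at least two loss terms, we obtain the theorem with exactly its stated constants. When only the sign is corrected, the same proof gives the limit statement unchanged, and gives the bound with the best possible coefficient for the regression error.

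## 1 Introduction

Gradient boosting minimizes a risk by repeatedly fitting a regression function to its negative gradient [5]. Zheng et al. [9] extended the method to losses that couple several predictions, such as ranking losses. Their Theorem 1 bounds the risk after any number of inexact regression steps and deduces convergence to the infimum. Its proof was deferred to a separate publication, and we know of no published one. The closest complete arguments are those of Zhang and Yu [8], who proved a bound of the same form for steps that approximately minimize the risk itself, and Temlyakov [7], who treated gradient-based steps of prescribed length. Convergence with exact weak learners and particular step-size rules is proved in [2, 3].

In this paper we prove the theorem directly, without invoking any earlier result. The arguments in [7, 8] derive a recursion for the excess risk, iterate it, and estimate the resulting products. We use a slightly weaker one-step estimate, chosen so that the inequalities for successive steps can simply be added. The regression error, which those papers do not consider, is handled by noting that a single quadratic expression dominates two squares. One line of the algorithm in [9] must be corrected for the theorem to hold. We make the correction in Section 2, give the proof in Section 3, and determine in Section 4 what happens without it.

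## 2 The General Boosting Method

We consider the problem of approaching

$$\inf_{h\in\operatorname{span}(\mathcal C)} R(h),\tag{1}$$

where $\mathcal C$ is a class of base functions. The risk $R$ is differentiable and depends on $h$ only through its values at $X=[x_1,\dots,x_N]$, so we treat functions as vectors in $\mathbb R^N$. In [9], $R$ is an average of $n$ loss terms. Here $n$ serves only as a normalizing constant.

Fix positive weights $W=[w_1,\dots,w_N]$. Given a target $r$ and a tolerance $\epsilon\ge0$, the weak learner returns some $\hat g=\mathcal A(W,X,r,\epsilon)\in\mathcal C$ with

$$\sum_\ell w_\ell\big(\hat g(x_\ell)-r(x_\ell)\big)^2\le\sum_\ell w_\ell\big(g(x_\ell)-r(x_\ell)\big)^2+\epsilon\qquad\text{for all }g\in\mathcal C.\tag{2}$$

---

**Algorithm 1** Boosting with a Regression Weak Learner

---

let $h_0=0$

**for** $k=0,1,2,\dots$

- let $r_k(x_\ell)=-n\,w_\ell^{-1}\,\partial R/\partial h_k(x_\ell)$ for $\ell=1,\dots,N$
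- choose any $\epsilon_k\ge0$ and let $g_k=\mathcal A(W,X,r_k,\epsilon_k)$
- choose any $s_k\ge0$ and let $h_{k+1}=h_k+s_kg_k$

**end**

---

The factor $-n$ in the targets is the correction; it is absent from the listing in [9]. The minus sign does appear in the derivation preceding that listing. The factor $n$ matches the $1/n$ in the norm used by the theorem (Definition 2 below). For instance, with unit weights and $R(h)=\frac1{2n}\sum_\ell(h(x_\ell)-y_\ell)^2$, the targets are the usual residuals $y_\ell-h_k(x_\ell)$.

The idea of the analysis is as follows. Let $\Delta_i$ be the excess risk of $h_i$ over a reference function $\bar h$, and let $\bar s_i$ be the length of step $i$. Let $D_i$ be the 1-norm of $\bar h$ plus $\bar s_0+\dots+\bar s_i$. The 1-norm distance from $h_i$ to $\bar h$ is at most $D_{i-1}$, so by convexity the steepest slope along a base function is at least $\Delta_i/D_{i-1}$. This estimate underlies [8, Lemma 4.1] and is [7, Lemma 3.1]. In [8] it gives a recursion for $\max(0,\Delta_i)$ with factor $1-\bar s_i/D_{i-1}$. These factors can be negative and their products do not cancel, and a second lemma [8, Lemma 4.2] is devoted to solving the recursion.

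We instead bound the distance by the larger number $D_i$. The factor becomes

$$1-\bar s_i/D_i=D_{i-1}/D_i,$$

so the quantity $D_{i-1}\Delta_i$ telescopes. There are no products to estimate, no truncation at zero and no restriction on the step length, and nothing is lost in the final bound.

Tracking a product of error and accumulated 1-norm goes back to DeVore and Temlyakov [4]. A version for convex risks, with an adaptive step rule and no additive errors, is in [7, Section 5]. Related potentials and contractions are used for the Frank–Wolfe method [1] and for minimization over norm balls [6]. What we add is the exact telescoping form for arbitrary steps and additive errors, together with the treatment of the regression step.

## 3 Convergence Results

The definitions are those of [9], where both norms are written $\|\cdot\|_{W,X}$.

**Definition 1** *The class $\mathcal C$ is scale-invariant if it is closed under multiplication by real numbers.*

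**Definition 2** *$\langle f,g\rangle=\frac1n\sum_\ell w_\ell f(x_\ell)g(x_\ell)$ and $\|g\|=\sqrt{\langle g,g\rangle}$.*

**Definition 3** *For $h\in\operatorname{span}(\mathcal C)$, $\|h\|_1$ is the infimum of $\sum_j|\alpha_j|$ over finite representations $h=\sum_j\alpha_jf_j/\|f_j\|$ with nonzero $f_j\in\mathcal C$.*

**Definition 4** *A number $M\ge0$ is a global upper bound of the Hessian of $R$ if, for all $h$, $g$ and $\beta$,*

$$R(h+\beta g)\le R(h)+\beta\nabla R(h)^Tg+\tfrac12M\beta^2\|g\|^2.$$

Note that the targets of Algorithm 1 satisfy $\langle r_k,g\rangle=-\nabla R(h_k)^Tg$ for every $g$.

**Theorem 1** *Run Algorithm 1 with $n\ge2$. Suppose that $R$ is convex, $M$ is a global upper bound of its Hessian, and $\mathcal C$ is scale-invariant. Put*

$$\bar s_i=s_i\|g_i\|,\qquad a_j=\sum_{i=0}^j\bar s_i,\qquad e_i=\bar s_i\sqrt{2\epsilon_i}+\tfrac12M\bar s_i^2,\qquad b_j=\sum_{i\ge j}e_i.$$

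*Let $\bar h\in\operatorname{span}(\mathcal C)$ and $B=\|\bar h\|_1$. Whenever the denominator $B+a_k$ is nonzero,*

$$R(h_{k+1})\le R(\bar h)+\frac{B}{B+a_k}\max\big(0,R(0)-R(\bar h)\big)+\inf_{j\ge0}\left[(b_0-b_{j+1})\frac{B+a_j}{B+a_k}+(b_{j+1}-b_{k+1})\right].\tag{3}$$

*If $\sum_k\bar s_k=\infty$ and $\sum_k(\bar s_k^2+\bar s_k\sqrt{\epsilon_k})<\infty$, then $R(h_k)$ converges to the infimum (1), which may be $-\infty$.*

If $\sum_ie_i$ diverges, differences of the $b_j$ are read as the corresponding finite sums. As asserted in [9], for a given initial gap the rate in (3) depends only on $B$, $\{a_j\}$ and $\{b_j\}$.

**Proof.** Let $\Delta_i=R(h_i)-R(\bar h)$ and $D_i=B+a_i$, with $D_{-1}=B$. Fix $i$ and write $g_i=tu$, where $t=\|g_i\|$, $u\in\mathcal C$ and $\|u\|\le1$. Thus $h_{i+1}=h_i+\bar s_iu$. The slope obtained and the best slope available are

$$c=\langle r_i,u\rangle,\qquad\gamma=\sup\{\langle r_i,v\rangle:\ v\in\mathcal C,\ \|v\|\le1\}.$$

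Since $\mathcal C=-\mathcal C$, we have $|c|\le\gamma$, and $|\langle r_i,h\rangle|\le\gamma\|h\|_1$ for every $h\in\operatorname{span}(\mathcal C)$.

THE REGRESSION STEP. Apply (2) with $g=\gamma v$, where $v\in\mathcal C$ and $\|v\|\le1$. Expanding the squares gives $t^2-2tc\le\gamma^2-2\gamma\langle r_i,v\rangle+\epsilon_i/n$. Letting $\langle r_i,v\rangle$ approach $\gamma$, we get

$$t^2-2tc+\gamma^2\le\epsilon_i/n\le\epsilon_i/2.\tag{4}$$

Because $t\ge0$ and $|c|\le\gamma$, the left side is at least $(\gamma-t)^2$ and at least $(t-c)^2$. Hence $\gamma-c=(\gamma-t)+(t-c)\le\sqrt{2\epsilon_i}$, and Definition 4 gives

$$\Delta_{i+1}\le\Delta_i-\bar s_ic+\tfrac12M\bar s_i^2\le\Delta_i-\bar s_i\gamma+e_i.\tag{5}$$

THE TELESCOPING SUM. Convexity and $\|h_i\|_1\le a_i$ give $\Delta_i\le\langle r_i,\bar h-h_i\rangle\le\gamma D_i$. Multiplying (5) by $D_i$ therefore yields

$$D_i\Delta_{i+1}\le D_i\Delta_i-\bar s_i\Delta_i+D_ie_i=D_{i-1}\Delta_i+D_ie_i.$$

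Summing over $i=0,\dots,k$,

$$D_k\Delta_{k+1}\le B\Delta_0+\sum_{i=0}^kD_ie_i.\tag{6}$$

For $j\le k$, bound $D_i$ by $D_j$ when $i\le j$ and by $D_k$ otherwise, and divide by $D_k$. This gives (3) with the infimum over $j\le k$. Larger $j$ do not lower the infimum, since the bracket is then at least $b_0-b_{k+1}$, its value at $j=k$.

THE LIMIT. Under the two summation conditions, $a_k\to\infty$ and $b_j\to0$. For fixed $j$, (3) gives $\limsup_kR(h_k)\le R(\bar h)+b_{j+1}$. Let $j\to\infty$ and take the infimum over $\bar h$. Since every $h_k$ lies in $\operatorname{span}(\mathcal C)$, the limit statement follows. ∎

REMARK. Inequality (6) has the form of [8, Lemma 4.2], and splitting the sum at $j$ is also from [8]. The proof above never uses the sign of $\Delta_i$ or of $c$. It therefore covers, without separate cases, iterates that already beat $\bar h$ and inexact fits that point uphill.

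## 4 The Sign and Scale of the Targets

We now keep the scale of the targets printed in [9] and correct only their sign.

**Proposition 2** *Let $n\ge1$, and run Algorithm 1 with targets $r_k/n$ in place of $r_k$. Under the remaining hypotheses of Theorem 1:*

1. *The bound (3) holds with $2\sqrt{n\epsilon_i}$ in place of $\sqrt{2\epsilon_i}$, and the limit statement holds unchanged.*
2. *At every step with $R(h_{i+1})\le R(h_i)$, such as a line-search step, $\sqrt{n\epsilon_i}$ may be used instead.*

**Proof.** Keep the definitions of $r_i$, $u$, $c$ and $\gamma$. By scale invariance, (2) now says that $\|ng_i-r_i\|^2\le\|g-r_i\|^2+n\epsilon_i$ for all $g\in\mathcal C$. With $t=n\|g_i\|$, inequality (4) becomes $t^2-2tc+\gamma^2\le n\epsilon_i$, so $\gamma-c\le2\sqrt{n\epsilon_i}$.

If $\bar s_i>0$ and the risk does not increase, convexity forces $c\ge0$. In that case

$$(\gamma-c)^2\le\gamma^2-c^2\le t^2-2tc+\gamma^2\le n\epsilon_i.$$

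If $\bar s_i=0$, the coefficient is irrelevant. The argument from (5) onward is unchanged. ∎

In particular, if the factor $1/n$ is dropped from Definition 2, which amounts to setting $n=1$, then (3) holds as stated for line-search steps.

AN EXAMPLE. Let $N=n$ and $w_\ell=1$, let $\mathcal C$ consist of the constant functions, and take $R(h)=-\frac1n\sum_\ell h(x_\ell)$ with $M=0$. The target in Proposition 2 is the constant $1/n$. For $\theta>0$, the output $g_0=-\theta/n$ satisfies (2) with $\epsilon_0=(1+\theta)^2/n$. Choose $\bar s_0=1$ and all later steps zero. Then $h_1=-1$ and $R(h_1)=1$.

Suppose that (3) holds with a number $\delta$ in place of $\sqrt{2\epsilon_0}$. Taking $k=j=0$ and $\bar h$ equal to a constant $B>0$, we obtain

$$1\le-B+\frac{B^2}{B+1}+\delta=\delta-\frac{B}{B+1}.$$

Letting $B\to\infty$ shows that $\delta\ge2$. This has three consequences:

1. Since $\sqrt{n\epsilon_0}=1+\theta$ is arbitrarily close to 1, the coefficient 2 in Proposition 2 cannot be lowered.
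2. Since $\sqrt{2\epsilon_0}<2$ for small $\theta$, correcting the sign alone does not make (3) true for arbitrary steps, for any $n$.
3. With the printed sign the target is $-1/n$, and an exact fit leads to the same $h_1$. Then (3) fails even with $\epsilon_0=0$.

## 5 Conclusions and Future Work

With corrected targets and $n\ge2$, the convergence theorem of [9] follows, with its stated constants, from the quadratic inequality (4) and the telescoping sum (6). The same argument gives the sharp regression coefficient for targets of the original scale.

The bound is expressed in a single norm and so presupposes fixed weights. The appendix extends the limit statement to uniformly comparable varying weights. It would be of interest to find an equally simple analysis when the weights may tend to zero, as Newton weights can for the logistic loss.

## Appendix: Varying weights

The algorithm in [9] also has a Newton-type option, in which the weights $W_i$ at step $i$ are the diagonal of the Hessian at $h_i$. In what follows, the target, the fit and the length $\bar s_i$ at step $i$ are all computed with $W_i$.

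**Proposition 3** *Let $R$ be convex and $\mathcal C$ scale-invariant. Suppose that the weights $W_i$ are positive, that one $M$ satisfies Definition 4 for every $W_i$, and that for some $\kappa\ge1$ we have $W_i\le\kappa^2W_j$ entrywise for all $i,j$. Then the limit statements of Theorem 1 and Proposition 2 remain true.*

For Newton weights the last hypothesis follows from the others. Applying Definition 4 for $W_j$ at the point $h_i$ along each coordinate, and letting $\beta\to0$, gives $W_i\le(M/n)W_j$.

**Proof.** Measure $B$ with $W_0$, and write $\gamma_i$ for the value of $\gamma$ at step $i$. Inequality (5) concerns a single step, so it still holds, with $e_i$ modified as in Proposition 2 if those targets are used. Thus $\Delta_i+b_i$ decreases by at least $\bar s_i\gamma_i$ at step $i$. Since $b_i\to0$, the sequence $\Delta_i$ has a limit $L\in[-\infty,\infty)$.

A unit vector for any $W_j$ has norm at most $\kappa$ for $W_i$, so convexity gives $\Delta_i\le\kappa\gamma_iD_i$. If $L>0$, then $\sum_i\bar s_i\gamma_i<\infty$, and hence the tails of $\sum_i\bar s_i/D_i$ tend to zero. This is impossible, because for every $j$

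$$\sum_{i=j+1}^k\frac{\bar s_i}{D_i}\ge1-\frac{D_j}{D_k}\longrightarrow1\qquad(k\to\infty).$$

(The divergence of this series is classical, and is used in the same way in [7].) Therefore $L\le0$ for every $\bar h$, which proves the claim. ∎
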